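# Exact Delay Models Can Repair a Noisy Initial History in Finite Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural delay differential equations predict a partially observed system from a history interpolated through noisy measurements. Takens' theorem provides a delay equation that reproduces every true signal, but it says nothing about solutions started from such an interpolant. We ask whether the equation can be chosen so that these solutions return to true signals, and how fast. For an $m$-dimensional flow without equilibria, they can return in *finite time*: we construct a smooth, autonomous, scalar equation with equally spaced delays whose solutions near the data all become exactly equal to true signals. For small spacing $\tau$, $7(m+1)$ delays suffice. For generic flows, the result extends to all but finitely many $\tau$ below the shortest period, and this threshold cannot be raised. An equilibrium rules out finite-time recovery. In that case we determine the best exponential rate as $\tau\to0$. It equals $(\kappa_m+o(1))/\tau$, where $\kappa_m$ depends only on the dimension.

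## 1 Introduction

We consider delay models for the scalar output of a smooth dynamical system,

$$\dot z(t)=g(z(t)),\qquad x(t)=h(z(t))\in\mathbb R, \tag{1}$$

whose state has dimension $m\ge2$. The model should reproduce every output of (1). It should also recover when its initial history is slightly wrong.

Schlaginhaufen et al. (2021) propose to learn such outputs with *Neural Delay Differential Equations (NDDEs)*. Their motivation is initialization: a model with hidden states needs their initial values, whereas an NDDE can start from a Gaussian process fit to past measurements. They justify the model class by the embedding theorem of Takens (1981). Related representation results are given by Monsel et al. (2024) and Liu and Xiu (2026). However, the true histories form an $m$-dimensional manifold in an infinite-dimensional space, and a fit to noisy data will generally miss it. Is there an exact model that brings the solution back?

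In discrete time, the directions transverse to the embedded system carry *spurious Lyapunov exponents* (Dechert and Gençay, 1996; Sauer et al., 1998). Berry and Das (2023) optimize over all extensions of the embedded map, and bound the remaining excess instability by a positive quantity. In continuous time, Rybakowski (1994) realizes vector fields on invariant manifolds of delay equations, without a prescribed output or finite-time attraction. Collapse to finite dimensions is known for special equations with step-like feedback (an der Heiden and Walther, 1983; Kennedy, 2012). The observer of Engel and Kreisselmeier (2002) converges in finite time, but it has $2m$ internal states and is driven by measurements. An NDDE has a single integrator, no clock and no input.

In summary, we show that one integrator is enough. Without equilibria, all spurious exponents can be made $-\infty$, and the nonlinear equation itself returns to a true signal in finite time (Theorem 1). Equilibria and closed orbits shorter than the delay spacing are real obstructions (Theorem 2). When equilibria are present, we find the optimal rate over all exact models with any number of delays (Theorem 3).

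## 2 Model and background

### 2.1 Exact delay models

Smooth means $C^\infty$. Let $g$ be a smooth complete vector field with flow $\varphi^t$ on an $m$-dimensional manifold $M$, and let $h:M\to\mathbb R$ be smooth. The *true signal* of $z\in M$ is $y^z(t)=h(\varphi^tz)$. We fix a nonempty compact forward invariant set $\Lambda\subseteq M$, such as an attractor or a trapping region.

**Assumption 1.** The map $E=(h,h\circ\varphi^{-\tau},\dots,h\circ\varphi^{-(d-1)\tau}):M\to\mathbb R^d$ is a proper embedding.

This is assumed throughout. On a compact manifold it holds generically with $d=2m+1$ (Takens, 1981). A smooth function $f:\mathbb R^{K+1}\to\mathbb R$ is an *exact model* with $K$ delays if every true signal solves

$$\dot x(t)=f\big(x(t),x(t-\tau),\dots,x(t-K\tau)\big). \tag{2}$$

By adding unused arguments, we may take $K\ge d-1$. Histories $x_t=x(t+\cdot)$ belong to $\mathcal C=C([-K\tau,0],\mathbb R)$, with the supremum norm, and $x(\psi)$ is the solution with initial history $\psi$. We use the standard results on differentiable dependence and linear spectral theory from Hale and Verduyn Lunel (1993).

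### 2.2 Attraction to the true signals

The true histories form an invariant $m$-dimensional manifold $\mathcal H=\{y^z_0:z\in M\}\subset\mathcal C$.

**Definition 1.** An exact model is *deadbeat at* $z$ if there are $T,\delta>0$ such that, whenever $\|\psi-y_0^z\|<\delta$, some $z'\in M$ satisfies

$$x(\psi)(t)=y^{z'}(t)\qquad\text{for all }t\ge T.$$

It is deadbeat on a set if it is deadbeat at each of its points.

On a compact set, $T$ and $\delta$ can be chosen uniformly. The point $z'$ is obtained from the solution by inverting $E$, so it is a $C^1$ function of $\psi$. A deadbeat model therefore turns an arbitrary small error in the history into a proportional error in the initial state of (1). One cannot require $z'=z$, since $\psi$ may be the true history of another point.

For exponential attraction, let $n(t,z)$ be the norm of the map $\mathcal C/T_{y^z_0}\mathcal H\to\mathcal C/T_{y^z_t}\mathcal H$ induced by the derivative of $\psi\mapsto x_t(\psi)$ at $y_0^z$. It is continuous in $z$ and submultiplicative along orbits. The *recovery rate* of $f$ is

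$$\gamma(f)=-\lim_{t\to\infty}\frac1t\log\max_{z\in\Lambda}n(t,z).$$

If $f$ is deadbeat at $z$, then $n(t,z)=0$ for $t\ge T+K\tau$.

## 3 Recovering true signals

**Deadbeat models.** Put

$$K_*=3m+2d+5,\qquad L=16mK_*.$$

Call a closed orbit of minimal period $p$ *simple* if it is hyperbolic and $D\varphi^p$ has $m$ distinct eigenvalues along it. Call it *nonresonant* if

$$k\tau\notin p\mathbb Z\qquad\text{for all integers }1\le k\le N:=d+\lfloor(m+1)p/\tau\rfloor+4. \tag{3}$$

**Theorem 1.** *Suppose that $\Lambda$ contains no equilibrium.*

*(a) If $\Lambda$ contains no closed orbit of period at most $L\tau$, there is an exact model with $K_*$ delays that is deadbeat on $\Lambda$.*

*(b) More generally, suppose that every closed orbit in $\Lambda$ of period $p\le L\tau$ is simple and nonresonant, and has $p>\tau$. Then there is an exact model, with finitely many delays, that is deadbeat on $\Lambda$.*

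For $d=2m+1$ we have $K_*=7(m+1)$. The infimum $p_{\min}$ of the periods of closed orbits in a compact set is positive (Yorke, 1969), so (a) covers all small $\tau$.

For a generic field, all closed orbits are simple. Then only finitely many have period below a given bound, and (3) fails for finitely many $\tau\in[p/L,p)$ on each. For fixed $d$, part (b) thus covers all but finitely many $\tau<p_{\min}$ that satisfy Assumption 1. All proofs are in Appendix A.

**Construction.** Equation (2) can estimate the state from the samples $x(t-k\tau)$. But the estimates belonging to different values of $t$ modulo $\tau$ need not lie on one orbit, and only the integrator connects them.

We use the integrator $m$ times in succession. In stage $j$ it conserves an estimate of the $j$-th flow-box coordinate for longer than $\tau$. Afterwards, every residue class modulo $\tau$ can read the same $m$ numbers from the past. These specify one true orbit. A final pulse, as in act-and-wait control (Insperger, 2006), moves $x$ onto its signal. The position along the flow box serves as the clock.

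**Proposition 1.** *Let $W\subset\mathbb R^{m-1}$ be open, $W_0\subset W$ compact, and $\iota:W\to M$ smooth. Suppose that $(w,t)\mapsto\varphi^t\iota(w)$ embeds $W\times(0,4K_*\tau)$ in $M$, and let $f_0$ be an exact model with $d-1$ delays. Then some exact model with $K_*$ delays is deadbeat on $\iota(W_0)$ with $T=4K_*\tau$. It agrees with $f_0$ near the delay vectors of all states outside a compact subset of this flow box.*

To obtain (a), we build a disconnected flow box that every orbit traverses, adapting the topological tower argument of Bonatti and Crovisier (2004). Short closed orbits cannot traverse a long box. For them we first treat a sawtooth observable, which encodes the state in crossing times, as in Sauer (1994). We then pass to $h$ by invertible filters resembling the marker automorphisms of symbolic dynamics (Hedlund, 1969).

**Neural approximation.** A network will only approximate $f$. Uniform approximation is enough to keep its solutions near the true histories $\mathcal H_\Lambda=\{y_0^z:z\in\Lambda\}$ forever.

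**Corollary 1.** *Suppose that $\varphi^t\Lambda\subset\operatorname{int}\Lambda$ for $t>0$ and that $f$ is deadbeat on $\Lambda$. There are a cube $\mathcal Q\subset\mathbb R^{K+1}$ and constants $T,\delta,C,\varepsilon_0>0$ with the following property. If $f_\theta$ is locally Lipschitz and $|f_\theta-f|\le\varepsilon\le\varepsilon_0$ on $\mathcal Q$, then its solutions satisfy*

$$\operatorname{dist}(x_0,\mathcal H_\Lambda)<\delta\quad\Longrightarrow\quad\operatorname{dist}(x_t,\mathcal H_\Lambda)\le C\varepsilon\quad\text{for all }t\ge T.$$

The bound contains no term for the initial error.

**Obstructions.** The absence of equilibria and the condition $p>\tau$ are both needed in Theorem 1.

**Theorem 2.** *(a) No exact model is deadbeat at an equilibrium.*

*(b) Let a closed orbit have period $p\le\tau$, with $p/\tau$ rational, and let $D\varphi^p$ have distinct eigenvalues $\mu_1,\dots,\mu_m$ along it. If an exact model is deadbeat on this orbit, then for some $\nu>0$,*

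$$\prod_{r=1}^m(1-\mu_rw)=1-\nu w+O\big(w^{\lfloor\tau/p\rfloor+1}\big)\qquad(w\to0).$$

*In particular, no such model exists if $\sum_r\mu_r\le0$ or $\tau\ge mp$.*

**Optimal rate with equilibria.** Consider holomorphic functions on the unit disc with a single zero $a$, of multiplicity $m$, that take the value $1$ only at one point $b$, with multiplicity one. Bergweiler and Eremenko (2013) prove that $\max(|a|,|b|)$ has a positive minimum $\varrho_m$, denoted $A_5(m,1)$ in their paper. The extremal function is unique up to rotation and has $a=-\varrho_m$, $b=\varrho_m$. Define

$$\kappa_m=\log\frac{1+\varrho_m^2}{2\varrho_m}.$$

Their numerical values give $\kappa_2\approx2.985$, $\kappa_3\approx1.780$ and $\kappa_4\approx1.288$.

**Theorem 3.** *Suppose that $\Lambda$ contains an equilibrium and that all its equilibria are hyperbolic. Let $\tau\to0$ through values for which Assumption 1 holds with a fixed $d$. Then*

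$$\tau\,\sup_f\gamma(f)\longrightarrow\kappa_m,$$

*where the supremum is over all exact models with spacing $\tau$ and any number of delays.*

The upper bound comes from a single equilibrium. The matching lower bound holds on all of $\Lambda$, even if the dynamics are chaotic, because Proposition 1 removes every error away from the equilibria.

## 4 Examples

**Partially observed oscillator.** For the position of the harmonic oscillator of period $2\pi$, we have $m=d=2$. Applied to a radial segment, Proposition 1 gives a deadbeat model with 15 delays on any compact annulus around the origin, provided $\tau<\pi/30$.

For the damped oscillator of Schlaginhaufen et al. (2021), $\Lambda$ contains the origin, and recovery is at best exponential. The characteristic equation of the exact one-delay model tends to $s=1-e^{-s}$ in the variable $s=\tau\lambda$. Its rightmost nonzero roots have real part approximately $-2.089$. By Theorem 3, more delays improve the rate from about $2.089/\tau$ to about $2.985/\tau$, and no further.

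**A chaotic flow with a sharp threshold.** Let $M=\Lambda$ be the suspension, with unit roof, of the torus automorphism $-\begin{pmatrix}2&1\\1&1\end{pmatrix}$. All closed orbits are simple and have integer periods. If $k\tau\notin\mathbb Z$ for $1\le k\le7$, Assumption 1 holds with $d=7$ for generic $h$. Theorem 1 gives deadbeat models for all but finitely many $\tau<1$. The orbit through the origin has period $1$, and its multipliers sum to $-2$. By Theorem 2, no deadbeat model exists for any rational $\tau>1$.

## 5 Conclusion

The data determine a delay model only on a finite-dimensional manifold. Without equilibria, the remaining freedom suffices to repair a noisy history in finite time, generically up to a spacing equal to the shortest period. With equilibria, the best rate for small spacing depends only on the dimension.

These are existence results near the true histories, and they do not show that training finds such models. We leave open the number of delays needed in Theorem 1(b), and whether Theorem 2(b) holds for irrational $p/\tau$.

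## References

- U. an der Heiden and H.-O. Walther. Existence of chaos in control systems with delayed feedback. *J. Differential Equations* 47, 1983.
- W. Bergweiler and A. Eremenko. Goldberg's constants. *J. Anal. Math.* 119, 2013. arXiv:1111.2296.
- T. Berry and S. Das. Learning theory for dynamical systems. *SIAM J. Appl. Dyn. Syst.* 22, 2023. arXiv:2208.05349.
- C. Bonatti and S. Crovisier. Récurrence et généricité. *Invent. Math.* 158, 2004.
- W. D. Dechert and R. Gençay. The topological invariance of Lyapunov exponents in embedded dynamics. *Physica D* 90, 1996.
- R. Engel and G. Kreisselmeier. A continuous-time observer which converges in finite time. *IEEE Trans. Automat. Control* 47, 2002.
- J. K. Hale and S. M. Verduyn Lunel. *Introduction to Functional Differential Equations.* Springer, 1993.
- G. A. Hedlund. Endomorphisms and automorphisms of the shift dynamical system. *Math. Systems Theory* 3, 1969.
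- T. Insperger. Act-and-wait concept for continuous-time control systems with feedback delay. *IEEE Trans. Control Syst. Technol.* 14, 2006.
- B. Kennedy. Stability and instability for periodic solutions of delay equations with "steplike" feedback. *Electron. J. Qual. Theory Differ. Equ.*, 2012.
- X. Liu and D. Xiu. Predictability of observables of dynamical systems. arXiv:2603.20641, 2026.
- T. Monsel et al. Neural delay differential equations: learning non-Markovian closures for partially known dynamical systems. arXiv:2410.02843, 2024.
- K. P. Rybakowski. Realization of arbitrary vector fields on invariant manifolds of delay equations. *J. Differential Equations* 114, 1994.
- T. Sauer. Reconstruction of dynamical systems from interspike intervals. *Phys. Rev. Lett.* 72, 1994.
- T. Sauer, J. Tempkin and J. A. Yorke. Spurious Lyapunov exponents in attractor reconstruction. *Phys. Rev. Lett.* 81, 1998.
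- A. Schlaginhaufen, P. Wenk, A. Krause and F. Dörfler. Learning stable deep dynamics models for partially observed or delayed dynamical systems. *NeurIPS*, 2021. arXiv:2110.14296.
- F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898, 1981.
- J. A. Yorke. Periods of periodic solutions and the Lipschitz constant. *Proc. Amer. Math. Soc.* 22, 1969.

## A Proofs

In A.1–A.4 we rescale time so that $\tau=1$. A *filter of memory $k$* is a smooth function $P$ of $k+1$ variables, evaluated along a signal as $P(t)=P[x](t)=P(x(t),\dots,x(t-k))$. For filters $P$ and $f$, define the filter

$$D_fP(t)=\sum_{i=0}^k\partial_iP(t)\,f(t-i).$$

It equals $\frac d{dt}P(t)$ if $\dot x=f$ holds at all sample times on which $P(t)$ locally depends.

Fix a smooth left inverse $R$ of $E$ on a tubular neighborhood of $E(M)$. For a smooth function $\phi$ on $M$, write $\dot\phi=D\phi\cdot g$, and let $\hat\phi$ be a filter of memory $d-1$ that equals $\phi\circ R$ near $E(M)$. Then $\hat\phi[y^z](t)=\phi(\varphi^tz)$. In particular, $\widehat{\dot h}$ is an exact model. If $\phi$ is constant near a compact orbit segment, then $\hat\phi$ has that same value along all signals sufficiently close to the true one.

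### A.1 Proof of Proposition 1

Write $K=K_*$ and $q=3m+d+3$. Give the point $\varphi^{s+2K}\iota(w)$ the coordinates $c=(c_1,\dots,c_m)=(w,s)$. Thus $\dot c=\mathbf e$, the last unit vector. Choose an open $W'\supset W_0$ with compact closure in $W$, and work in the smaller box

$$B=\{w\in W',\ |s|<2K-1\}.$$

Extend $c$ smoothly from $B$ to $M$, and $H=h\circ c^{-1}$ from $c(B)$ to $\mathbb R^m$.

**The model.** Choose the following smooth functions:

- $\chi$ is supported in $[-2/3,2/3]$, with $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$.
- $\beta$ is supported in $(3m+3,3m+4)$, with integral $1$.
- For $1\le j\le m$, $\alpha_j$ equals $1$ near $[3j-1,3j+1]$ and is supported in $(3j-\frac32,3j+\frac32)$.
- $\alpha_{m+1}$ equals $1$ near $[3m+2,q]$ and is supported in $(3m+\frac32,q+\frac12)$.
- $\rho$ equals $1$ near $W_0$ and has compact support in $W'$.

The functions $a_j=\rho(w)\alpha_j(s)$ extend by zero to $M$ and have disjoint supports. For $1\le j\le m$, put $\pi_{jk}=\chi(c_m)\cdot\big((h-c_j)\circ\varphi^k\big)$. With $\delta_{jm}$ the Kronecker symbol, define

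$$P_j(t)=\sum_{|k-3j|\le2}\hat\pi_{jk}(t-k),\qquad I_j(t)=x(t)-P_j(t),$$

$$J_j(t)=\sum_{k=0}^{q+1-3j}\chi\big(\hat c_m(t)-k-3j\big)\big(I_j(t-k)+k\delta_{jm}\big). \tag{4}$$

Let $J=(J_1,\dots,J_m)$, and set

$$f_j=D_{f_0}P_j+\delta_{jm}\qquad(1\le j\le m),$$

$$f_{m+1}(t)=\partial_mH(J(t))-\beta(J_m(t))\big[x(t-1)-H(J(t)-\mathbf e)\big].$$

The model is

$$f=f_0+\sum_{j=1}^{m+1}\hat a_j\,(f_j-f_0).$$

For $j\le m$, the filters $P_j$, $f_j$ and $J_j$ have memory at most $3j+d+1$, $3j+2d$ and $q+d+2=K$, respectively. So $f$ has $K$ delays. It agrees with $f_0$ near the delay vectors of states outside the supports of the $a_j$.

**Exactness.** Consider a true signal whose current state lies in $B$. If $|s-3j|<3/2$, the weights $\chi(s-k)$ in $P_j$ sum to one. Hence $P_j=h-c_j$, $I_j=c_j$ and $f_j=\dot h$.

If $3m+\frac32<s<q+\frac12$, the weights in (4) sum to one, and each nonzero weight multiplies the current value of $c_j$. Hence $J=c$ and $f_{m+1}=\dot h$. In all cases $f_j=f_0$ wherever $\hat a_j\ne0$, so $f$ is exact.

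**Recovery.** Take an orbit starting in $\iota(W_0)$, and shift time so that $t=s$ along it. By continuous dependence, a solution $x$ with sufficiently close initial history stays as close as we wish to its signal up to time $2K$.

For $-K\le t\le1$ we have $\dot x=f_0$. For $|t-3j|\le1$ we have $\dot x=f_j$. In the latter range, the term $\hat\pi_{jk}(t-k)$ vanishes locally unless $|t-k|\le1$. In that case it uses only samples from $[-d,1]$, where $\dot x=f_0$. Therefore $\dot P_j=D_{f_0}P_j$ and $\dot I_j=\delta_{jm}$. So there are constants $b_j$ with

$$I_j(t)=b_j+\delta_{jm}t\qquad\text{for }|t-3j|\le1. \tag{5}$$

The vector $b$ is close to the coordinates $(w,0)$ of the reference orbit at time $0$. Let $y$ be the true signal of $c^{-1}(b)$.

Suppose that $\hat a_{m+1}(t)\ne0$. Then $3m+\frac32<\hat c_m(t)<q+\frac12$, so the weights in (4) sum to one. Since $|\hat c_m(t)-t|<1/3$, a nonzero weight requires $|t-k-3j|\le1$. By (5), we obtain the exact identity $J(t)=b+t\mathbf e$. For the error $e=x-y$, this gives

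$$f_{m+1}(t)=\dot y(t)-\beta(t+b_m)\,e(t-1). \tag{6}$$

On $[3m+2,q]$ we have $\dot x=f_{m+1}$, so $\dot e(t)=-\beta(t+b_m)e(t-1)$. As $b_m$ is small, the pulse is still supported in $(3m+3,3m+4)$. Thus $e$ is a constant $e_0$ on $[3m+2,3m+3]$, and

$$e(3m+4)=e_0-e_0\int\beta=0.$$

It follows that $x=y$ on $[3m+4,q]$, an interval of length $d-1$.

On $[q,2K-2]$, regard $a(t)=\hat a_{m+1}[x](t)$ as a given function. By (6), both $x$ and $y$ solve $\dot u=(1-a(t))f_0[u]+a(t)\dot y$. This equation has memory $d-1$, so $x=y$ there too. The two signals now agree on an interval longer than $K$. Since $f$ is exact, they agree forever. ∎

### A.2 Long flow boxes

**Lemma 1.** *Let $\ell\ge1$ and $L=4m\ell$. Let $\Lambda_0\subset M$ be compact, with $\varphi^tz\ne z$ for $z\in\Lambda_0$ and $0<t\le L$. Then there are an open $W\subset\mathbb R^{m-1}$, a compact $W_0\subset W$ and a smooth $\iota:W\to M$ such that:*

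1. *the map $(w,t)\mapsto\varphi^t\iota(w)$ embeds $W\times(0,\ell)$;*
2. *every forward orbit from $\Lambda_0$ meets $\iota(W_0)$;*
3. *no point of $\iota(W)$ has period at most $L$.*

*Proof.* Call a set $\Sigma$ *$r$-sparse* if $\varphi^t\Sigma\cap\Sigma=\emptyset$ for $0<t\le r$. A *section* is an $L$-sparse embedded open ball of dimension $m-1$, transverse to $g$, with a fixed parametrization. A *disc* is a closed round ball in the parameters of a section. A *plate* is a finite union of discs in one section.

Every point of $\Lambda_0$ lies in a section. By compactness, there are finitely many sections $V_i$ and compact sets $V_i'\subset V_i$ such that every point of $\Lambda_0$ reaches some $V'_i$ at a time in $(-1,1)$. Starting with $\Sigma_0=\emptyset$, we construct $\ell$-sparse sets $\Sigma_i$, each a finite disjoint union of plates. We require every orbit from $V'_1\cup\dots\cup V_i'$ to meet the interior of a disc of $\Sigma_i$ at some time greater than $1$.

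These properties survive a small enlargement of the plates within their sections. Indeed, if sparseness failed for arbitrarily small enlargements, the offending return times would tend to zero, because $\Sigma_i$ is compact and $\ell$-sparse. Both endpoints would then belong to the same plate. This is impossible, since its section is $L$-sparse.

We can choose the enlarged radii so that *no orbit meets the boundaries of $m$ different discs*. For $m$ discs in sections $S_1,\dots,S_m$, the set

$$\{(z,t_2,\dots,t_m):z\in S_1,\ \varphi^{t_k}z\in S_k\text{ for }2\le k\le m\}$$

is an $(m-1)$-dimensional manifold, by transversality. The squared distances of the $m$ points from the centers of their discs define a smooth map from it to $\mathbb R^m$. Its image has measure zero. It suffices to choose squared radii that avoid these finitely many images.

With this choice, let $Z\subset V'_{i+1}$ be the compact set of points whose orbits meet no disc interior during $(1,L)$. Such an orbit meets each section at most once during $(1,L)$, so it meets $\Sigma_i$ at most $m-1$ times. One of the $m$ disjoint intervals

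$$[(3j-1)\ell,(3j+1)\ell]\subset(1,L),\qquad1\le j\le m,$$

therefore contains no visit. Let $O_j\subset V_{i+1}$ be the open set of points with no visit to $\Sigma_i$ in the $j$-th interval. Cover $Z$ by the interiors of finitely many discs, each contained in some $O_j$. Move each disc by the corresponding $\varphi^{3j\ell}$ and add it to $\Sigma_i$.

This creates at most $m$ new plates. Along any orbit, they are more than $\ell$ away from the old plates, by the definition of $O_j$. They are also more than $\ell$ away from each other, because $V_{i+1}$ is $L$-sparse. This gives $\Sigma_{i+1}$.

Finally, translate the parameter domains of the plates in the last $\Sigma_i$ so that they are disjoint. Let $W_0$ be the union of the parameter discs, $W$ a small neighborhood of it, and $\iota$ the combined parametrization. Transversality makes the flow-box map a local diffeomorphism, and sparseness makes it injective. Property 2 holds by construction, and property 3 holds because sections are $L$-sparse. ∎

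### A.3 Short closed orbits

Let $\Gamma$ be a simple nonresonant closed orbit of period $p>1$, with $N$ as in (3). For a smooth $u:M\to\mathbb R$, the *$u$-signal* of $z$ is $t\mapsto u(\varphi^tz)$. Call a filter $f$ a *local model* for $u$ if both of the following hold:

1. Along $u$-signals, $f=\dot u$ whenever the current state is near $\Gamma$.
2. There is $T$ such that, for every $T'>T$ and $z\in\Gamma$, solutions of $\dot x=f[x]$ starting sufficiently near the $u$-signal of $z$ agree on $[T,T']$ with the $u$-signal of a point $z'$. Moreover, $z'\to z$ as the initial error tends to zero.

**Lemma 2.** *The observable $h$ has a local model.*

*Proof.* Call $u$ *good* if $E_u=(u\circ\varphi^{-k})_{k=0}^{N-1}$ is injective on $\Gamma$ and has injective differential at every point of $\Gamma$. Then $E_u$ embeds a neighborhood of $\Gamma$, and the filters $\hat\phi$ are available there for $u$-signals. Goodness is open under uniform perturbation of $u$ and $Du$ along $\Gamma$. Since $N\ge d$, the observable $h$ is good.

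Call a closed arc $A\subset\Gamma$ *short* if $\varphi^{-k}A\cap A=\emptyset$ for $1\le k\le N$. By (3), all sufficiently small arcs are short.

**Step 1: a good observable with a local model.** Fix $z_0\in\Gamma$ and put $Q=D\varphi^p(z_0)$. Since its eigenvalues are distinct, there is a covector $\xi$ with $\xi(g(z_0))=1$ such that any $m$ consecutive covectors $\xi Q^n$ form a basis. Choose $\sigma$ near $z_0$ with $\sigma(z_0)=0$, $D\sigma(z_0)=\xi$ and $\dot\sigma=1$.

For small $\epsilon>0$, continue $\sigma$ as a time coordinate along the arc $\varphi^{[\epsilon,p-\epsilon]}z_0$. Let $u_0$ be a smooth function on $M$ that equals this coordinate near the arc. For each integer $n$ and all $z$ sufficiently near $z_0$,

$$u_0(\varphi^tz)=\sigma(\varphi^{np}z)+t-np\qquad\text{for }np+\epsilon\le t\le(n+1)p-\epsilon. \tag{7}$$

The $u_0$-signals thus consist of ramps of slope one, joined by brief resets. A sample on ramp $n$ has differential $\xi Q^n$ at $z_0$.

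Since $p>1$, there are integers $k_i\in((i-1)p,ip)$ for $1\le i\le m$. By (7), the map $G=(u_0\circ\varphi^{-k_i})_{i=1}^m$ is a chart near $z_0$. Its formula does not depend on $\epsilon$, and $G(\varphi^tz)=G(z)+t(1,\dots,1)$. Take $\epsilon$ so small that this chart contains $\varphi^{[-2\epsilon,2\epsilon]}z_0$, that this arc is short, and that

$$4\epsilon<\min\big(p-1,\ \min_i\operatorname{dist}(k_i,p\mathbb Z)\big).$$

The observable $u_0$ is good. Each ramp is longer than $1$, and $N-1\ge(m+1)p$. Hence $N$ consecutive samples meet $m$ consecutive ramps, which gives injectivity of the differential. For two distinct points of $\Gamma$, some $k\in\{0,1,2\}$ places both images under $\varphi^{-k}$ on the ramp, because the reset arc is short. There $u_0$ separates them.

Let $\alpha$ equal $1$ near $\varphi^{[-\epsilon,\epsilon]}z_0$ and $0$ near $\varphi^{[2\epsilon,p-2\epsilon]}z_0$. Extending $\dot u_0\circ G^{-1}$ smoothly, define

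$$f(t)=1+\hat\alpha(t)\Big[(\dot u_0\circ G^{-1})\big(x(t-k_1),\dots,x(t-k_m)\big)-1\Big].$$

Near $\Gamma$ we have $\alpha=1$ wherever $\dot u_0\ne1$, so property 1 holds.

A solution near the signal of $z_0$ has slope exactly one on the intervals $[np+2\epsilon,(n+1)p-2\epsilon]$. Consider a reset preceded by $m$ such intervals, and center time at it. For $|t|\le2\epsilon$, we have $x(t-k_i)=x(-k_i)+t$. So $G^{-1}$ returns a true orbit $\varphi^tz'$, and $\dot x=\dot u_0(\varphi^tz')$ during the reset.

The signal of $z'$ agrees with $x$ on each of the $m$ preceding intervals, since they share a slope and a value. It therefore agrees with $x$ during the reset and on the next ramp. At the next reset, $G^{-1}$ returns the same orbit. Induction proves property 2, with $T=(m+2)p$ for any starting point on $\Gamma$.

**Step 2: changing the observable on a short arc.** Suppose that $u$ and $u'=u+\eta$ are good, that $\operatorname{supp}\eta\cap\Gamma$ lies in a short arc $A$, and that $u$ has a local model $f$. We construct a local model for $u'$.

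Choose a short arc $A'$ containing $A$ in its interior. Put $\mathcal E=E_u\circ\varphi^{-1}$ and $\mathcal E'=E_{u'}\circ\varphi^{-1}$. These maps agree near $A'$. By injectivity, $\mathcal E(A)=\mathcal E'(A)$ is disjoint from the compact set

$$X=\mathcal E(\Gamma\setminus\operatorname{int}A')\cup\mathcal E'(\Gamma\setminus\operatorname{int}A').$$

Extend $\eta\circ\mathcal E^{-1}$, and multiply it by a cutoff equal to one near $\mathcal E(A)$. This gives a smooth $\theta:\mathbb R^N\to\mathbb R$ that vanishes near $X$ and satisfies $\theta\circ\mathcal E=\eta$ near $\Gamma$. Define

$$V^\pm[x](t)=x(t)\pm\theta\big(x(t-1),\dots,x(t-N)\big).$$

Near $\Gamma$, the filter $V^+$ maps $u$-signals to $u'$-signals.

The two filters are mutually inverse near the signals of an orbit $z(t)\in\Gamma$. If $z(t)\notin A'$, both corrections vanish. If $z(t)\in A'$, the preceding $N$ samples are unchanged, because $A'$ is short, and so the corrections cancel.

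Set $f'[y]=(D_fV^+)[V^-y]$. Property 1 follows from the chain rule. Let $y$ be a solution of $\dot y=f'[y]$ near the $u'$-signal of $z(0)$, and put $x=V^-y$. Differentiating $y=V^+x$ shows that the defect $r=\dot x-f[x]$ satisfies

$$r(t)+\sum_{k=1}^N\partial_k\theta\cdot r(t-k)=0\qquad(t\ge2N).$$

This gives $r(t)=0$ when $z(t)\notin A'$. As $A'$ is short, it then gives $r(t)=0$ for all $t\ge3N$. Thus $x$ is a $u$-signal from time $3N+T$ on, and $y=V^+x$ is a $u'$-signal from time $4N+T$ on, up to any prescribed horizon. This is property 2.

**Step 3: joining $u_0$ to $h$.** Choose a finite-dimensional space $\mathcal V$ of smooth functions in which values and differentials can be prescribed at any $2N$ distinct points. Polynomials of high enough degree in the coordinates of $E$ will do. We claim that, for fixed $u$ and almost every $v\in\mathcal V$, all functions $(1-\lambda)u+\lambda v$ with $0<\lambda\le1$ are good.

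Failure of injectivity at distinct $z,z'\in\Gamma$ imposes affine equations on $v$, with linear parts $\lambda[v(\varphi^{-k}z)-v(\varphi^{-k}z')]$. These pairs of points are the edges of a graph without loops or isolated vertices. By (3), it has at least $N$ vertices. The rank of the equations is the number of vertices minus the number of components, which is at least $N/2>3$. The parameters $(\lambda,z,z')$ have dimension $3$.

Vanishing of the differential on a unit vector at $z\in\Gamma$ imposes $N$ independent equations on $v$. Here the parameters have dimension $m+1<N$.

In both cases, the exceptional $v$ lie in countably many smooth images of manifolds of dimension less than $\dim\mathcal V$. This proves the claim. Applying it to $u_0$ and $h$ with the same $v$ gives a piecewise linear path of good observables from $u_0$ to $h$.

Take a finite partition of unity on $M$ whose supports meet $\Gamma$ within short arcs. Subdivide the path finely, and split each increment by this partition. By openness and compactness, all intermediate observables are good. Finitely many applications of Step 2 now carry the local model from $u_0$ to $h$. ∎

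### A.4 Proof of Theorem 1 and Corollary 1

For (a), apply Lemma 1 with $\Lambda_0=\Lambda$ and $\ell=4K_*$, and then Proposition 1. Every forward orbit from $\Lambda$ reaches $\iota(W_0)$. By continuous dependence, the model is deadbeat on $\Lambda$.

For (b), the points of $\Lambda$ with period at most $L$ form a compact set. By hyperbolicity, it consists of finitely many orbits $\Gamma_i$. Choose disjoint compact neighborhoods $U_i$ such that any forward orbit remaining in $U_i$ converges to $\Gamma_i$. Apply Lemma 1 to $\Lambda_0=\Lambda\setminus\bigcup_i\operatorname{int}U_i$, and let $f$ be the model of Proposition 1. Let $f^i$ be a local model at $\Gamma_i$, and let $K'$ bound the memory of all these filters.

Choose cutoffs $\rho_i$ that equal one near $\Gamma_i$ and have disjoint supports. Make the supports so small that $f^i$ is exact on $\operatorname{supp}\rho_i$, and that they miss the compact set $\varphi^{[0,4K_*+K']}\iota(W_0)$. The latter is possible by property 3 of Lemma 1. Then

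$$\tilde f=f+\sum_i\hat\rho_i\,(f^i-f)$$

is an exact model with $K'$ delays.

Near the signals of $\Gamma_i$, it equals $f^i$. Near a signal starting in $\iota(W_0)$, it equals $f$ up to time $4K_*+K'$. In either case, nearby solutions agree with a true signal on an interval of length $K'$, and hence forever. So $\tilde f$ is deadbeat on $\iota(W_0)$ and on each $\Gamma_i$. By Definition 1, it is also deadbeat on a neighborhood of each $\Gamma_i$.

Every forward orbit in $\Lambda$ either meets $\Lambda_0$, and then $\iota(W_0)$, or converges to some $\Gamma_i$. Continuous dependence proves (b). ∎

For Corollary 1, increase $T$ by $K$ and decrease $\delta$. Since $\varphi^T\Lambda\subset\operatorname{int}\Lambda$, solutions of $f$ starting within $\delta$ of $\mathcal H_\Lambda$ then have $x_t\in\mathcal H_\Lambda$ for $t\ge T$. They are bounded by some $b$ on $[-K,2T]$. Take $\mathcal Q=[-b-1,b+1]^{K+1}$. For small $\varepsilon_0$, Grönwall's inequality bounds the difference between the solutions of $f$ and $f_\theta$ by $C\varepsilon$ on $[0,2T]$. If $C\varepsilon_0<\delta$, the argument can be restarted at $T,2T,\dots$. ∎

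### A.5 Proof of Theorem 2

Let $z$ be the equilibrium or a point of the closed orbit. The variational equation along $y^z$ has the form

$$\dot x(t)=\sum_{k=0}^Ka_k(t)\,x(t-k\tau). \tag{8}$$

By exactness, its solutions include the space $Y$ of functions $t\mapsto D(h\circ\varphi^t)(z)v$, with $v$ in the complexified tangent space. Assumption 1 gives $\dim Y=m$. If the model is deadbeat, differentiating the identity in Definition 1 shows that every solution of (8) eventually agrees with an element of $Y$.

**(a)** At an equilibrium, the coefficients are constant. Since $\dim Y\ge2$, some delayed coefficient is nonzero, so there are infinitely many characteristic roots. The corresponding exponentials cannot all eventually belong to $Y$.

**(b)** Rescale time so that $p$ and $\tau$ are integers. The coefficients $a_k$ are $p$-periodic, and $Y$ has a basis with $y_r(t+p)=\mu_ry_r(t)$.

For $u\in\mathbb C^p$, let $x$ vanish for $t<0$, jump by $u_i$ at the times $i=0,\dots,p-1$, and otherwise solve (8). For small complex $\omega$ and $0\le s<1$, define

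$$v_i(s)=\sum_{n\equiv i\ (\mathrm{mod}\ p)}x(n+s)\,\omega^n.$$

Let $\Pi$ be the cyclic shift, $(\Pi v)_i=v_{i-1}$. Equation (8) becomes

$$v'(s)=\sum_{k=0}^K\omega^{k\tau}\operatorname{diag}\big(a_k(i+s)\big)\,\Pi^{k\tau}v(s). \tag{9}$$

Its transition matrix $\Phi(\omega)$ from $0$ to $1$ is entire in $\omega$. With $\Omega=\operatorname{diag}(\omega^i)$, the jump conditions give

$$\big(I-\omega\Pi\Phi(\omega)\big)v(0)=\Omega u.$$

The histories of $x$ are eventually continuous. Hence, for large times, $x=\sum_r\ell_r(u)y_r$ with linear forms $\ell_r$. Put $w=\omega^p$. Summing the geometric tails in $v(0)$ gives

$$\Omega^{-1}(I-\omega\Pi\Phi)^{-1}\Omega=S(w)+\sum_{r=1}^m\frac{B_r}{1-\mu_rw},$$

where $S$ is a matrix polynomial and each $B_r$ has rank at most one.

The determinant of the right side is rational in $w$, with at most simple poles at the points $1/\mu_r$ and no other finite poles. Its reciprocal $\Delta=\det(I-\omega\Pi\Phi)$ is entire in $\omega$. Therefore $\Delta$ is a polynomial in $w$ that divides $\prod_r(1-\mu_rw)$.

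Conversely, if $\omega^p=1/\mu_r$, then $v_i(s)=\omega^iy_r(i+s)$ is a nonzero solution of (9) with $v(0)=\omega\Pi v(1)$. So $\Delta$ vanishes there. As $\Delta=1$ at $\omega=0$, we conclude that $\Delta=\prod_r(1-\mu_rw)$.

Finally, (9) shows that $\Phi(\omega)=\Phi(0)+O(\omega^\tau)$, where $\Phi(0)$ is diagonal with positive entries. Hence

$$\Delta=1-\det\Phi(0)\,\omega^p+O(\omega^{\tau+1}).$$

Comparing coefficients proves the expansion. It requires $\sum_r\mu_r>0$. It also requires $\lfloor\tau/p\rfloor<m$, since the coefficient of $w^m$ is nonzero. ∎

### A.6 Proof of Theorem 3

Replace the function in the theorem of Bergweiler and Eremenko by one minus itself, and apply a Möbius transformation. Their result then takes the following form.

> $(\ast)$ For $r>1$, there is a holomorphic function on $|\zeta|<r$ whose only zero is a simple zero at $0$, and whose only $1$-point is at $1$ with multiplicity $m$, if and only if $r\le e^{\kappa_m}$.

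By uniqueness, the extremal function is real on the real axis.

**Reduction at an equilibrium.** Let $z_e\in\Lambda$ be an equilibrium, and let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $Dg(z_e)$. Write the linearized model as $\dot x=\tau^{-1}\sum_kp_kx(t-k\tau)$, and put

$$P(\zeta)=\sum_kp_k\zeta^k,\qquad F(\zeta)=\zeta e^{P(\zeta)}.$$

The characteristic equation is $\tau\lambda=P(e^{-\tau\lambda})$. The map $\lambda\mapsto e^{-\tau\lambda}$ is a multiplicity-preserving bijection from its roots to the $1$-points of $F$, with inverse $\zeta\mapsto P(\zeta)/\tau$.

The space $Y$ from A.5 has dimension $m$. It is therefore spanned by the functions $t^ie^{\lambda_jt}$, with $i$ less than the algebraic multiplicity of $\lambda_j$. So the $\lambda_j$ are characteristic roots, counted with multiplicity. By the spectral decomposition, $n(t,z_e)$ has exponential decay rate $\gamma_e=-\max\operatorname{Re}\lambda$, where the maximum is over the remaining roots. Thus $e^{\tau\gamma_e}$ is the smallest modulus of a $1$-point of $F$ after removing the $m$ points $\zeta_j=e^{-\tau\lambda_j}$. These points tend to $1$ as $\tau\to0$.

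**Upper bound.** Clearly $\gamma(f)\le\gamma_e$. Suppose that $\tau\gamma_e\ge\log r>0$ along a sequence of models with $\tau\to0$. On each compact subset of $\{|\zeta|<r\}\setminus\{0,1\}$, the functions $F$ eventually omit $0$ and $1$. By the theorems of Montel and Hurwitz, a subsequence converges either to a holomorphic function omitting $0$ and $1$, or to one of the constants $0,1,\infty$.

On a small circle around $0$, the winding numbers of $F$ and $F-1$ are $1$ and $0$. This excludes the constants $1$ and $\infty$. On a small circle around $1$, they are $0$ and $m$, which excludes the constant $0$. By the maximum principle, the convergence extends across both punctures. The winding numbers show that the limit is a function as in $(\ast)$. Hence $r\le e^{\kappa_m}$.

**Lower bound at the equilibria.** Fix $1<r<e^{\kappa_m}$. Write the extremal function as $\zeta e^{P_*(\zeta)}$, with $P_*$ real on the real axis and $P_*(1)=0$. Then $P_*+\log\zeta$ vanishes to order $m$ at $1$.

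Take the Taylor polynomial of $P_*$ at $0$ of degree $k\ge m$. Add the polynomial of degree less than $m$ that makes the sum $P$ interpolate $-\log\zeta$ at $\zeta_1,\dots,\zeta_m$, with multiplicities. It is real, since the nodes are closed under conjugation. By Newton's interpolation formula, $P$ is arbitrarily close to $P_*$ on $|\zeta|\le r$ when $k$ is large and $\tau$ is small. By Rouché's theorem, for one fixed $k$ and all small $\tau$, the $\zeta_j$ are the only $1$-points of $\zeta e^P$ in this disc. The corresponding linear equation is solved by $Y$, and it has $\gamma_e\ge\tau^{-1}\log r$.

There are finitely many equilibria, so one $k$ serves for all. Increase $d$ to at least $k+1$, and let $l_e$ be the desired linear form minus the differential of $\widehat{\dot h}$ at $E(z_e)$. Both forms reproduce $Y$, so $l_e$ vanishes on the tangent space of $E(M)$. Take cutoffs $\vartheta_e$ equal to one near the points $E(z_e)$, with small disjoint supports. Then

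$$f_0(X)=\widehat{\dot h}(X)+\sum_e\vartheta_e(X)\,l_e\big(X-E(R(X))\big)$$

is exact and has the desired linearization at every equilibrium.

**Lower bound on $\Lambda$.** Choose disjoint compact neighborhoods $U_e$, each containing no complete orbit other than $z_e$. Put $\Lambda_0=\Lambda\setminus\bigcup_e\operatorname{int}U_e$. The enlarged $d$ is independent of $\tau$, so $L\tau<p_{\min}$ for small $\tau$. Lemma 1 and Proposition 1 turn $f_0$ into an exact model $f$ that is deadbeat on $\Lambda_0$ and has the same linearizations at the equilibria.

There is thus $T_1$ such that $n(T_1,\cdot)=0$ on $\Lambda_0$. If $z\in\Lambda$ and $n(t,z)\ne0$, the orbit of $z$ must remain in one $U_e$ during $[0,t-T_1]$.

Let $\gamma<\tau^{-1}\log r$. Choose $t_0$ with $n(t_0,z_e)<e^{-\gamma t_0}$ for all $e$. By continuity, this inequality holds on open neighborhoods $U'_e$. Any orbit segment in $U_e$ lies in $U_e'$ apart from initial and final pieces of uniformly bounded length. Otherwise, a limit of such segments would be a complete orbit in $U_e$ other than $z_e$. Submultiplicativity now gives $n(t,z)\le Ce^{-\gamma t}$ uniformly on $\Lambda$.

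Therefore $\tau\gamma(f)\ge\log r$ for all small $\tau$. Letting $r\uparrow e^{\kappa_m}$ completes the proof. ∎
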